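# Convexity Decides When Federation Helps: The Sample Complexity of Global and Local Group Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained by Federated Learning (FL) is often required to be fair over the whole population (*global fairness*) and within every client (*local fairness*). Existing guarantees leave two questions open: (i) *whether non-linear criteria, such as predictive parity, can be handled*; (ii) *whether every client needs as much data as it would to train alone*. We show that convexity governs both. Consider any multi-class fairness criterion satisfying three mild axioms, $N$ clients, and linear classifiers in dimension $d$. Learning one model that is $\epsilon$-fair and $\epsilon$-optimal takes $\tilde\Theta((d+N)/\epsilon^2)$ samples in total if the criterion is convex, and $\tilde\Theta(Nd/\epsilon^2)$ if it is not. Thus under *every* non-convex criterion of this kind, federation saves no data in the worst case, even with adaptive sampling and arbitrary randomized outputs. We then show that personalization removes this barrier. For arbitrary global and local constraints and any class of VC dimension $d$, $\tilde O((N+d\min\{N,1/\epsilon\})/\epsilon^2)$ samples suffice, and this rate is optimal for predictive parity.

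## 1 Introduction

Institutions join a federation because none of them has enough data alone. If only average accuracy matters, $N$ clients can share the $O(d/\epsilon^2)$ samples needed to train a model of dimension $d$. In hospitals, banks and courts, the model must also treat sensitive groups fairly.

Two notions of group fairness are used in FL [1, 2, 3]. *Global fairness* constrains the model on the pooled population. *Local fairness* constrains it on each client's own population. FedFACT [1] characterizes the Bayes-optimal multi-class classifier under both, and gives algorithms that approach it. Its authors name two remaining challenges.

(i) *Non-linear criteria.* The theory covers constraints that are linear in the confusion matrices. It excludes predictive parity, the criterion at the center of the debate on recidivism scores [4].

(ii) *Local sample size.* The in-processing guarantee becomes meaningful only when each client holds about $d/\epsilon^2$ samples. Such a client could have trained alone.

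We show that these challenges are tied together, and determine the sample complexity they lead to.

**Table 1.** Total sample complexity.

| Output | Convex criterion | Non-convex criterion |
|---|---|---|
| One unified model | $\tilde\Theta\big((d+N)/\epsilon^2\big)$ | $\tilde\Theta\big(Nd/\epsilon^2\big)$ |
| Personalized models | $\tilde O\big((d+N)/\epsilon^2\big)$ | $\tilde O\big((N+d\min\{N,1/\epsilon\})/\epsilon^2\big)$, tight for predictive parity |

The paper makes three contributions.

- **A dichotomy over fairness criteria** (Theorem 1). For a unified model, the costs of dimension and of clients add under a convex criterion and multiply under any other. No intermediate rate occurs.
- **A universal barrier** (Theorems 3 and 4). Any failure of convexity forces the multiplicative rate, already for linear classifiers. The same construction makes the problem NP-hard when the distributions are known.
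- **An optimal remedy** (Theorems 6 and 7). Giving separate models to an $\epsilon$ fraction of the clients handles arbitrary global and local constraints. With enough clients, the average local sample size is nearly independent of $d$. A matching lower bound shows that the resulting $d/\epsilon^3$ term is necessary.

## 2 Related Work

**Group Fairness in Machine Learning.** Linear criteria reduce to cost-sensitive classification [5]. Celis et al. [6] treat ratio constraints through families of linear ones. Optimal classifiers under predictive parity and sufficiency are described in [7, 8]. These works concern a single population, where uniform convergence gives the rate $d/\epsilon^2$ whether or not the criterion is convex.

**Group Fairness in Federated Learning.** Cui et al. [3] train a unified model under local constraints. Hamman and Dutta [2] analyze the tension between local and global fairness. Xue and Yu [9] give rates for demographic parity under privacy. We know of no earlier sample complexity characterization for non-linear local criteria.

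**Multi-Distribution Learning.** Our sampling model comes from [10, 11]. Minimizing the worst of $N$ expected losses takes $\tilde\Theta((d+N)/\epsilon^2)$ samples [13] (see also [12, 14]). Our convex upper bound carries that known rate over to convex constraints, with a short independent proof.

Known barriers restrict the output or change the benchmark. Proper deterministic learners need $\Omega(Nd/\epsilon^2)$ samples [13], and derandomization is computationally hard [15]. Matching each source's Bayes error under Massart noise costs $\Omega(N\sqrt d/\epsilon)$ [16]. Our lower bound allows every randomized output. It is analogous to the dichotomy of Bodirsky, Jonsson and von Oertzen [17], who showed that adding a semi-algebraic constraint that is not essentially convex makes linear programming NP-hard. Linear equations are given in their setting, whereas we must build them from the criterion.

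## 3 Preliminary

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta_m$ for the probability simplex, and $e_j$ for its vertices. Norms $|\cdot|$ and distances are Euclidean. The numbers of classes $m\ge2$ and groups $|\mathcal A|\ge2$ are fixed. Constants may depend on them and, in lower bounds, on the criterion. A tilde hides powers of $\log(Nd/(\epsilon\delta))$, where $\epsilon,\delta\le1/2$. We make the usual measurability assumptions.

**Group fairness in FL.** Client $k\in[N]$ has a law $P_k$ of $(X,A,Y)$ and a known weight $p_k$, with $\sum_kp_k=1$. A *cell* is a pair $z=(a,y)\in\mathcal Z=\mathcal A\times[m]$. The *base rates* $\pi_k$ are the law of $(A,Y)$ under $P_k$. A classifier is a map $h:\mathcal X\to\Delta_m$, giving the law of the prediction $\widehat Y$. An output $(h_1,\dots,h_N)$ is *personalized* in general, and *unified* if all $h_k$ coincide.

**Confusion tensors.** Let $\mathbf C^k(h)$ be the joint law of $(A,Y,\widehat Y)$ at client $k$:
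$$\mathbf C^k(h)_{z,j}=\mathbb E_{P_k}\big[\mathbb I\{(A,Y)=z\}\,h(X)_j\big].$$
The global tensor is $\mathbf C^0=\sum_kp_k\mathbf C^k(h_k)$, with base rates $\pi_0$. The risk $\mathcal R$ is the probability of $\widehat Y\ne Y$ under $\mathbf C^0$.

**Definition 1 (Criterion).** A *criterion* is a closed set $\Phi$ of joint laws of $(A,Y,\widehat Y)$. Let $\Phi_\pi$ be its subset with base rates $\pi$. The criterion is *convex* if every $\Phi_\pi$ is convex. It is *admissible* if:

- **(A1)** it contains every law under which $A$ is independent of $(Y,\widehat Y)$;
- **(A2)** it is invariant under renaming the groups and, if $m\ge3$, under renaming the classes;
- **(A3)** it excludes some law with uniform base rates.

Demographic parity, equal opportunity and equalized odds are admissible and convex. Predictive parity and sufficiency are admissible and non-convex (Appendix A).

**Hypothesis classes.** Let $\mathcal H$ be a class of deterministic classifiers, and $\operatorname{conv}\mathcal H$ its finite mixtures. As in [1], the VC dimension of $\mathcal H$ is the largest VC dimension of the families $\{h^{-1}(j):h\in\mathcal H\}$. The class $\mathrm{Lin}_d$ consists of the rules $x\mapsto\arg\max_j\langle w_j,x\rangle$ on $\mathbb R^d$, with ties broken by index. It has VC dimension $O(d)$.

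## 4 Methodology

### 4.1 Federated Fair Classification and the Dichotomy

Given known closed sets $F_0,\dots,F_N$, define
$$\mathrm{OPT}=\inf\{\mathcal R(h):h\in\operatorname{conv}\mathcal H,\ \mathbf C^k(h)\in F_k\text{ for }k=0,\dots,N\}.\tag{1}$$
We assume that (1) is feasible. In a *$\Phi$-instance*, the base rates are known, $F_k=\Phi_{\pi_k}$ for every client, and $F_0$ is either $\Phi_{\pi_0}$ or vacuous.

An output is *$\epsilon$-fair at $k$* if its $k$-th tensor is within distance $\epsilon$ of $F_k$. It is an *$\epsilon$-solution* if it is $\epsilon$-fair at $k=0,\dots,N$ and has risk at most $\mathrm{OPT}+\epsilon$. It need not lie in $\operatorname{conv}\mathcal H$.

A learner chooses adaptively which client supplies each sample. The *sample complexity* is the least total budget with which some learner returns an $\epsilon$-solution with probability at least $2/3$ on every instance.

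**Theorem 1 (Dichotomy).** *Let $\Phi$ be admissible. There are $d_0,\epsilon_0>0$ such that the following holds for all $N\ge1$, $d\ge d_0$ and $\epsilon\le\epsilon_0$. Let $M$ be the sample complexity of unified learning on $\Phi$-instances with $\mathcal H=\mathrm{Lin}_d$.*

1. *If $\Phi$ is convex, then $M=\Omega((d+N)/\epsilon^2)$ and $M=\tilde O((d+N)/\epsilon^2)$.*
2. *Otherwise, $M=\Omega(Nd/\epsilon^2)$ and $M=O(N(d+\log N)/\epsilon^2)$.*

The proof, in Appendix B.6, combines the next two subsections.

Our algorithms share one subroutine. Given empirical tensors $\widehat{\mathbf C}^k$, with $\widehat{\mathbf C}^0=\sum_kp_k\widehat{\mathbf C}^k$, **ERM** considers all $h\in\operatorname{conv}\mathcal H$ with $\operatorname{dist}(\widehat{\mathbf C}^k(h),F_k)\le\epsilon$ for $k=0,\dots,N$. It returns one whose empirical risk is within $\epsilon$ of the infimum, and aborts if there is none. For a large constant $b$, set
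$$J=\lceil b\log(2Nd/(\epsilon\delta))\rceil,\qquad n_0=\lceil J/\epsilon^2\rceil.$$
The algorithms return $O(\epsilon)$-solutions, which suffices after rescaling $\epsilon$.

### 4.2 Convex Criteria via Adaptive Sample Doubling

Under convex constraints, models can be averaged. It is therefore enough that no client is overfitted persistently. Algorithm 1 doubles the sample of any client whose accumulated overfitting grows.

> **Algorithm 1 (Unified).** Let $T=\lceil J^3/\epsilon^2\rceil$, $\tau=\sqrt{JT}$ and $E_{k,0}=0$. For $t=1,\dots,T$:
> 1. Client $k$ extends its training sample to size $n_{k,t}=n_0\,2^{\lceil\max_{s<t}|E_{k,s}|/\tau\rceil}$. Let $\widehat{\mathbf C}^k_t$ be its empirical tensor.
> 2. Compute $h^t$ by ERM.
> 3. Client $k$ computes the empirical tensor $\mathbf V_{k,t}$ of $h^t$ on one fresh sample, and sets $E_{k,t}=E_{k,t-1}+\mathbf V_{k,t}-\widehat{\mathbf C}^k_t(h^t)$.
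>
> Return $\bar h=\frac1T\sum_th^t$.

Here and below, an algorithm aborts if it would exceed its stated budget.

**Proposition 2.** *Let $\mathcal H$ have VC dimension at most $d$, and let $F_0,\dots,F_N$ be convex. With probability at least $1-\delta$, Algorithm 1 returns an $O(\epsilon)$-solution using $O((dJ^2+NJ^3)/\epsilon^2)$ samples.*

See Appendix B.2 for the proof.

### 4.3 A Barrier for Every Non-Convex Criterion

Without convexity, averaging can destroy fairness. The next theorem shows that no other method can replace it, even if some clients may be treated unfairly.

**Theorem 3.** *Let $\Phi$ be admissible and non-convex. Let $d\ge d_0$, $\epsilon\le\epsilon_0$, $\beta\in[0,1)$ and $\mathcal H=\mathrm{Lin}_d$. Suppose that on every $\Phi$-instance, with probability at least $2/3$, a learner returns a unified classifier that has risk at most $\mathrm{OPT}+\epsilon$ and is $\epsilon$-fair at all but $\beta N$ clients. Then its budget is*
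$$\Omega\big(d\min\{N,1/\beta\}/\epsilon^2\big).$$
*This holds even if the clients have equal weights and $X$ determines $A$.*

The proof (Appendices B.3–B.5) has three steps. First, we combine constantly many clients into a *test*, which forces any fair classifier to satisfy a chosen linear equation up to $O(\epsilon)$. Second, non-convexity yields a *switch*, a set of clients on which a fair classifier, although randomized, must commit to a bit.

Third, we chain $\Theta(N)$ switches together. Tests force neighboring bits to agree and the two ends to differ. The instance is feasible only because one link has a slightly tilted feature law, which allows the bit to flip there. Detecting the tilt costs $\Omega(d/\epsilon^2)$ samples per link.

The same components give a computational barrier.

**Theorem 4.** *Let $\Phi$ be admissible, with $\Phi_\pi$ non-convex for some rational $\pi$. There is $\epsilon_0>0$ such that, for every fixed $\epsilon'\in(0,\epsilon_0)$, the following cases are NP-hard to distinguish, given finitely supported rational laws $P_1,\dots,P_N$ and a rational $r$.*

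- *Some unified classifier is $\epsilon'$-fair at every client and has risk at most $r+\epsilon'$.*
- *No unified classifier is $\epsilon_0$-fair at every client with risk at most $r+\epsilon_0$.*

See Appendix B.7 for the proof. Cost-sensitive classification is trivial on such inputs. So unless P = NP, this problem has no efficient reduction to it, in contrast with the linear case [1, 5].

### 4.4 Arbitrary Criteria via Personalization

We first match the dependence on $d/\beta$ in Theorem 3. Let $D=2C_0(d+J)$, where $C_0$ is the constant of Lemma B.1. The procedure **Batch**$(\beta)$ draws $n_k=n_0+\lceil Dp_k/(\beta\epsilon^2)\rceil$ samples from each client and runs ERM once.

**Proposition 5.** *Let $\mathcal H$ have VC dimension at most $d$, let the closed sets $F_k$ be arbitrary, and let $\beta\in(0,1)$. With probability at least $1-\delta$, the output of Batch$(\beta)$ has risk at most $\mathrm{OPT}+O(\epsilon)$, is $O(\epsilon)$-fair globally, and is $2\epsilon$-fair outside a set of clients of weight at most $\beta$.*

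Clients of total weight $\epsilon$ barely affect the global tensor. They can therefore use any locally fair model. We find such models by the halving scheme of Blum et al. [10].

> **Algorithm 2 (Personalized).**
> 1. Make all clients active and compute $h$ by Batch$(\epsilon)$.
> 2. Each active client computes the tensor of $h$ on $n_0$ fresh samples. If this is within $2\epsilon$ of its training tensor $\widehat{\mathbf C}^k(h)$, the client adopts $h$ and becomes inactive.
> 3. If active clients remain, compute a new $h$ by Batch$(1/2)$ on them alone, with fresh samples, equal weights and no global constraint. Go to step 2.

**Theorem 6.** *Let $\mathcal H$ have VC dimension at most $d$, and let the closed sets $F_k$ be arbitrary. With probability at least $1-\delta$, Algorithm 2 returns an $O(\epsilon)$-solution after $O(\log 2N)$ calls to ERM, using $\tilde O(N/\epsilon^2+d/\epsilon^3)$ samples. Clients of weight at least $1-\epsilon$ adopt the same model. Hence the personalized sample complexity is*
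$$\tilde O\big((N+d\min\{N,1/\epsilon\})/\epsilon^2\big).$$

**Theorem 7.** *Let $m=|\mathcal A|=2$, let $\Phi$ be exact predictive parity for the positive class, and let $\mathcal H=\mathrm{Lin}_d$. For $d\ge d_0$ and $\epsilon\le\epsilon_0$, the personalized sample complexity is*
$$\Omega\big((N+d\min\{N,1/\epsilon\})/\epsilon^2\big),$$
*even with equal weights.*

The proofs are in Appendices B.8 and B.9.

### 4.5 Discussion

**Fixed local datasets.** The lower bounds hold in particular when sample sizes are fixed in advance. Algorithm 2 also needs no adaptivity if a fair fallback is known, since that fallback can replace step 3. Under binary predictive parity, never predicting the positive class is such a fallback. With equal weights and $N\ge d/\epsilon$, each client then needs only $\tilde O(1/\epsilon^2)$ samples.

**Global versus local non-convexity.** Only local non-convexity makes $N$ and $d$ multiply. Suppose $F_1,\dots,F_N$ are convex and $F_0$ is arbitrary. Cover $F_0$ by $\epsilon^{-O(1)}$ balls of radius $\epsilon$ centered in $F_0$, and run Algorithm 1 with each ball as the global constraint. One run returns an $O(\epsilon)$-solution, and validation on fresh samples selects an equally good output. The total cost is $\tilde O((d+N)\epsilon^{-O(1)})$.

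## 5 Conclusion

For a unified model, the clients can share the statistical cost of local fairness exactly when the criterion is convex. Linear criteria fall on one side of this line and predictive parity on the other. Personalizing a small fraction of the clients restores the benefit of federation for all criteria, at a rate that cannot be improved in general.

## A Fairness Criteria

Fix $0\le\xi<1/2$. The standard criteria require
$$|\mathbb P(E\mid B,A=a)-\mathbb P(E\mid B,A=a')|\le\xi\quad\text{for all }a,a'.$$
We clear denominators, so that the set is closed and a comparison involving a null event is vacuous.

| Criterion | $E$ | $B$ |
|---|---|---|
| Demographic parity | $\widehat Y=j$ | sure event |
| Equalized odds (equal opportunity: $j=y$) | $\widehat Y=j$ | $Y=y$ |
| Sufficiency (predictive parity: $j=y$) | $Y=y$ | $\widehat Y=j$ |

For $m=2$, the criteria in parentheses may be imposed on the positive class alone. Axioms (A1) and (A2) are immediate.

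Take uniform base rates. Let $U$ be the law in which group 1 always receives class 1 and all other groups receive class 2. Then $U$ violates the criteria in the first two rows, which gives (A3). These criteria are convex because their denominators are fixed by the base rates.

Both $U$ and the law $V$ with $\widehat Y=Y$ satisfy the criteria in the third row. Under $\lambda U+(1-\lambda)V$, with $\lambda<1$, the precision of class 1 is $1/(1+\lambda(m-1))$ in group 1 and is $1$ elsewhere. The gap exceeds $\xi$ for $\lambda$ near 1. This gives (A3) and non-convexity.

**Distance versus disparity.** An $\epsilon$-fair classifier has disparity at most $\xi+O(\epsilon)$ whenever the conditioning events have probability bounded below.

Conversely, consider binary two-group predictive parity at uniform base rates, with precision gap $\xi+\eta$ for some $0<\eta\le\epsilon$. Let $(t,f)$ be the true and false positive rates of the group with higher precision. Replacing them by
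$$\big(t-\eta(t+f),\ f+\eta(t+f)\big)/(1+2\epsilon)$$
gives valid rates with gap $\xi$, at distance $O(\epsilon)$. Our hard instances for this criterion can be taken with uniform base rates. So the lower bounds also hold when violation is measured by the precision gap.

## B Proofs for Section 4

### B.1 A Joint Deviation Bound

Let $q=m^2|\mathcal A|$ be the number of entries of a tensor.

**Lemma B.1.** *Let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$, and fix sample sizes $n_k\ge1$. With probability at least $1-\delta$, for all $S\subseteq[N]$ and $h\in\operatorname{conv}\mathcal H$,*
$$\sum_{k\in S}n_k\,|\widehat{\mathbf C}^k(h)-\mathbf C^k(h)|^2\le C_0\big(d+|S|\log(2N)+\log(1/\delta)\big).$$

*Proof.* The left side is convex in $h$, so it suffices to consider $h\in\mathcal H$. Fix a nonempty $S$, an entry $(z,j)$ and a unit vector $w\in\mathbb R^S$. Let
$$Z=\sup_{h\in\mathcal H}\sum_{k\in S}w_k\sqrt{n_k}\,\big(\widehat{\mathbf C}^k(h)-\mathbf C^k(h)\big)_{z,j}.$$
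Each sample of client $k$ contributes a centered indicator with coefficient $w_k/\sqrt{n_k}$. The squared coefficients sum to one, so they define a probability measure $Q$ on the samples.

After symmetrization, the process is sub-Gaussian in the metric of $L_2(Q)$. A VC class has $\eta$-covering number at most $(2/\eta)^{O(d)}$ in every such metric. Dudley's inequality therefore gives $\mathbb EZ\le C\sqrt d$ [18, Ch. 8]. McDiarmid's inequality gives $\mathbb P(Z>C\sqrt d+t)\le e^{-2t^2}$.

Take $2t^2=\log(q(10N)^{|S|}/\delta)$. Apply a union bound over a $1/2$-net of at most $5^{|S|}$ unit vectors, the $q$ entries, and the at most $N^s$ sets of each size $s$. The total failure probability is at most $\delta\sum_{s\ge1}2^{-s}=\delta$. A vector's norm is at most twice its largest inner product with the net. Squaring and summing over the entries proves the claim. ∎

For the upper bounds, fix a feasible $h^*$ with $\mathcal R(h^*)\le\mathrm{OPT}+\epsilon$. We use two facts.

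- **(H)** By Hoeffding's inequality, the empirical tensor of a fixed classifier on at least $n_0$ samples is $\epsilon$-accurate, except with probability $2qe^{-2J/q}$.
- **(E)** If all empirical tensors of $h^*$ are $\epsilon$-accurate, then ERM does not abort, and its output has empirical risk at most $\mathrm{OPT}+O(\epsilon)$.

Lemma B.1 for singletons, together with (E), gives a **baseline bound**. For arbitrary $F_k$, ERM on $O((d+\log(N/\delta))/\epsilon^2)$ samples per client returns a unified $O(\epsilon)$-solution.

### B.2 Proof of Proposition 2

Let
$$\mathbf e_{k,t}=\mathbf C^k(h^t)-\widehat{\mathbf C}^k_t(h^t),\qquad u_{k,t}=\max_{0\le s\le t}\Big|\sum_{r\le s}\mathbf e_{k,r}\Big|.$$
View each training sample as a prefix of an infinite i.i.d. sequence. For large $b$, the following hold together with probability at least $1-\delta$.

(a) For every choice of sizes $n_k\in\{n_02^j:0\le j\le J\}$ and every $h\in\operatorname{conv}\mathcal H$,
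$$\sum_kn_k|\widehat{\mathbf C}^k(h)-\mathbf C^k(h)|^2\le D_1:=3C_0(d+NJ).$$
This is Lemma B.1 with a union bound over $(J+1)^N$ choices.

(b) At all these sizes, the empirical tensors of $h^*$ are $\epsilon$-accurate. This follows from (H).

(c) For all $k$ and $t$, $|E_{k,t}-\sum_{s\le t}\mathbf e_{k,s}|\le\tau$. Indeed, each entry of this difference is a martingale whose increments lie in intervals of length one. By the maximal Azuma–Hoeffding inequality, its absolute value ever exceeds $\tau/\sqrt q$ with probability at most $2e^{-2J/q}$.

Define $x_t\in\mathbb R_{>0}^N$ by $x_{k,t}^2=n_02^{u_{k,t}/\tau}$. By (c),
$$\tfrac12x_{k,t-1}^2\le n_{k,t}\le4x_{k,t-1}^2.\tag{2}$$
Put $B=\sqrt{Nn_0}+T\sqrt{D_1}/\tau$. Then $B^2=O((d+NJ)J^2/\epsilon^2)$, with a constant independent of $b$. Hence $4B^2\le2^J$ for large $b$.

We show by induction that $|x_t|\le\sqrt{Nn_0}+t\sqrt{D_1}/\tau$. This holds at $t=0$. If it holds at $t-1$, then (2) gives $n_{k,t}\le2^J$, so (a) and (b) apply in round $t$. We have $0\le u_{k,t}-u_{k,t-1}\le|\mathbf e_{k,t}|\le\sqrt2$, and $2^y-1\le y$ on $[0,1]$. Therefore
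$$0\le x_{k,t}-x_{k,t-1}\le\frac{x_{k,t-1}|\mathbf e_{k,t}|}{2\tau}\le\frac{\sqrt{n_{k,t}}\,|\mathbf e_{k,t}|}{\tau}.$$
By (a), $|x_t-x_{t-1}|\le\sqrt{D_1}/\tau$, which completes the induction.

The algorithm thus uses at most $4B^2+NT$ samples. Moreover, $x_{k,T}^2\le2^J$ gives $u_{k,T}\le\tau J\le\epsilon T$. So $\mathbf C^k(\bar h)$ is within $\epsilon$ of $\frac1T\sum_t\widehat{\mathbf C}^k_t(h^t)$ for every client, and hence also for $k=0$. This average lies in the $\epsilon$-neighborhood of $F_k$, because that neighborhood is convex. The risk bound follows from (E) and linearity. ∎

### B.3 Finding a Hidden Source

Let $\mu$ be the standard Gaussian law on $\mathbb R^n$. Let $t_0<1$ be the median of the absolute value of a standard normal variable. For $\theta\in\{\pm n^{-1/2}\}^n$ and $0<|\gamma|\le1$, define
$$g_\theta(x)=\operatorname{sign}(|\langle\theta,x\rangle|-t_0),\qquad\mu_\theta=(1+\gamma g_\theta)\mu,\qquad H_\theta=\{x:\langle\theta,x\rangle>t_0\}.$$
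Then $\mathbb E_\mu g_\theta=0$, $\mu(H_\theta)=1/4$, and $g_\theta=1$ on $H_\theta$.

The next lemma combines the standard second-moment method with the device of hiding one informative source among many (compare [16]).

**Lemma B.2.** *Among $L$ sources, source $i^*$ has law $\mu_\theta$ and the others have law $\mu$. An algorithm adaptively draws at most $M$ samples and outputs $f_1,\dots,f_L:\mathbb R^n\to[0,1]$. Suppose that for every $(i^*,\theta)$, we have $|\mathbb E_\mu f_{i^*}g_\theta|\ge\kappa$ with probability at least $2/3$. If $n\ge4000/\kappa^2$, then $M\ge Ln/(600\gamma^2)$.*

*Proof.* Let $\ell=\lfloor n/(100\gamma^2)\rfloor\ge n/(200\gamma^2)$. The function $\operatorname{sign}(|t|-t_0)$ is even, with Gaussian mean zero and norm one. Its Hermite expansion therefore gives $0\le\mathbb E_\mu g_\theta g_{\theta'}\le\langle\theta,\theta'\rangle^2$.

For independent uniform $\theta,\theta'$, the variable $\sqrt n\langle\theta,\theta'\rangle$ is 1-sub-Gaussian. Hence
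$$1+\chi^2\big(\mathbb E_\theta\mu_\theta^{\otimes2\ell}\,\|\,\mu^{\otimes2\ell}\big)=\mathbb E\big(1+\gamma^2\mathbb E_\mu g_\theta g_{\theta'}\big)^{2\ell}\le\mathbb Ee^{n\langle\theta,\theta'\rangle^2/50}\le(24/25)^{-1/2}.$$
The two laws are thus within total variation $1/10$.

Run the algorithm, with its budget enforced, when all sources have law $\mu$. Some source $i$ is sampled more than $\ell$ times with probability at most $M/(L\ell)$.

Consider the following test on $2\ell$ points. Run the algorithm with the first $\ell$ points as source $i$, simulating the other sources from $\mu$. Reject if it asks for more points from source $i$. Also reject if the mean of $f_i$ on the last $\ell$ points differs from $\mathbb E_\mu f_i$ by at least $|\gamma|\kappa/2$.

By Chebyshev's inequality, that empirical mean deviates from its expectation by $|\gamma|\kappa/2$ or more with probability at most $1/(\ell\gamma^2\kappa^2)\le1/20$. So the test rejects with probability at most $M/(L\ell)+1/20$ under $\mu$, and at least $2/3-1/20$ under every $\mu_\theta$. The total variation bound gives $M/(L\ell)\ge1/3$. ∎

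**A basic bound.** For every admissible $\Phi$, the risk requirement alone forces $\Omega(d/\epsilon^2)$ samples. Give all clients the same law, with uniform base rates and $X=(1,x,A)$. Here $x\in\mathbb R^{d-2}$ has law $\mu_\theta$ in cells with $y=1$, and law $\mu$ in the other cells.

The accuracy of $h$ is $(1+\gamma\mathbb E_\mu fg_\theta)/m$, where $f(x)$ is its probability of predicting class 1, averaged over $A$. The linear rule predicting 1 on $H_\theta$ and 2 elsewhere is fair by (A1), and has accuracy $(1+\gamma/4)/m$. With $\gamma=8m\epsilon$, risk at most $\mathrm{OPT}+\epsilon$ implies $\mathbb E_\mu fg_\theta\ge1/8$. Apply Lemma B.2 with $L=1$.

### B.4 Tests and Switches

Fix an admissible $\Phi$. A *rate tensor* $c\in K=(\Delta_m)^{\mathcal Z}$ lists the laws of $\widehat Y$ given each cell. Let $K^\circ$ be the rate tensors with positive entries. Let
$$\Gamma=\{c\in K:c/|\mathcal Z|\in\Phi\}$$
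be the fair rate tensors at uniform base rates. The set $\Gamma$ is closed, differs from $K$, and contains every tensor whose rows are equal.

Let $\mathcal T=\{w\in\mathbb R^m:\sum_jw_j=0\}$. Write $\iota_zw$ for the array with row $z$ equal to $w$ and all other rows zero.

**Lemma B.3.** *For each group $a$, there are $c_1>0$ and finitely many pairs $(c^i,z_i)$, with $c^i\in\Gamma\cap K^\circ$ and $z_i$ a cell of group $a$, such that*
$$\max_i\operatorname{dist}(c^i+\iota_{z_i}w,\Gamma)\ge c_1|w|\quad\text{for all }w\in\mathcal T\text{ with }|w|\le c_1.$$

*Proof.* Call $\zeta=o-c$ a *normal at $c$* if $o\in K\setminus\Gamma$ and $c\in K^\circ$ is a nearest point of $\Gamma$ to $o$. For such a normal,
$$\operatorname{dist}(c+\iota_zw,\Gamma)\ge|\zeta|-|\zeta-\iota_zw|\ge\frac{2\langle\zeta_z,w\rangle-|w|^2}{2|\zeta|}.\tag{3}$$
It suffices to find, for each unit $w\in\mathcal T$, a normal $\zeta$ and a cell $z$ of group $a$ with $\langle\zeta_z,w\rangle>0$. Compactness of the unit sphere then gives a finite family whose largest such inner product is bounded below. Inequality (3) then proves the claim for small $|w|$. By group symmetry, we may look for $z$ in any group.

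*Constructing normals.* Fix $o\in K^\circ\setminus\Gamma$, which exists because $\Gamma$ is closed and differs from $K$. We claim that for every $o'\in\Gamma\cap K^\circ$, some normal satisfies $\langle\zeta,o'-o\rangle<0$.

Put $o_t=o+t(o'-o)$ and $\varphi(t)=\operatorname{dist}(o_t,\Gamma)$. Choose $r>0$ smaller than $\varphi(0)$ and smaller than all entries of $o$ and $o'$. Let $t_1$ be the last time in $[0,1]$ at which $\varphi=r$. On $[t_1,1]$ we have $\varphi\le r$, and the Lipschitz function $\varphi^2$ falls from $r^2$ to $0$. It therefore has a negative derivative at some $t\in(t_1,1)$.

Let $c$ be a nearest point of $\Gamma$ to $o_t$. Then $c\in K^\circ$, by the choice of $r$. The function $s\mapsto|o_s-c|^2$ lies above $\varphi^2$ and touches it at $t$, so their derivatives agree there. Thus $\langle o_t-c,o'-o\rangle<0$, proving the claim.

*Two classes.* Let every row of $o'$ equal a row of $o$ that minimizes $\langle\cdot,w\rangle$. All rows of $o'-o$ are then non-positive multiples of $w$. So the normal from the claim has $\langle\zeta_z,w\rangle>0$ for some $z$.

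*Three or more classes.* Take any $o'\in\Gamma\cap K^\circ$, such as the uniform tensor. The claim gives a normal with a nonzero row $\zeta_z\in\mathcal T$. Renaming classes is an isometry that preserves $\Gamma$. So we may assume that the entries of $\zeta_z$ are ordered like those of $w$. Then
$$2m\langle\zeta_z,w\rangle=\sum_{i,j}(\zeta_{z,i}-\zeta_{z,j})(w_i-w_j)>0,$$
since every term is non-negative and the term for the two extreme entries is positive. ∎

We now construct clients. Each feature point belongs to one group and appears only in that group's cells, so $X$ determines $A$. For a feature law $\nu$, write $h(\nu)=\mathbb E_\nu h$. Write $\delta_x$ for the point mass at $x$.

**Anchors.** For each $(a,j)$, take a point $b_{a,j}$ of group $a$. An *anchor client* has uniform base rates, and $X=b_{a,y}$ in cell $(a,y)$. Let $\alpha$ be its error rate under $h$, and put $\omega=\epsilon+\alpha$. For $v\in\Delta_m$, let $B_a(v)=\sum_jv_j\delta_{b_{a,j}}$. Then $h(B_a(v))=v+O(\alpha)$.

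**Tests.** Fix $\lambda>0$ smaller than $c_1/2$ and than every entry of every $c^i$, for all groups. Let $\nu$ be a law on points of group $a$, and let $v\in\Delta_m$.

$\mathsf{Test}(\nu,v)$ has one client with uniform base rates for each pair $(c^i,z_i)$ of Lemma B.3. In a cell $z=(a',y)\ne z_i$, its feature law is $B_{a'}(c^i_z)$. In cell $z_i$, it is
$$\lambda\nu+(1-\lambda)B_a\Big(\frac{c^i_{z_i}-\lambda v}{1-\lambda}\Big).$$
Its rate tensor is $c^i+\lambda\iota_{z_i}(h(\nu)-v)+O(\alpha)$. By Lemma B.3, if $h$ is $\epsilon$-fair at all clients of the test, then
$$h(\nu)=v+O(\omega).\tag{4}$$
Their rate tensors are then $c^i+O(\omega)$. The constants do not depend on $\nu$ or $v$.

**Switches.** Suppose $\Phi_\pi$ is non-convex. The Bunt–Motzkin theorem [19, Ch. 12] states that a nonempty closed subset of Euclidean space is convex if every point has a unique nearest point in it. Hence some array $O$ has two distinct nearest points $U^0,U^1\in\Phi_\pi$.

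Splitting each row into its common part and its remainder, write
$$U^t_z=\pi_z\big[(1-\ell_z)r_z+\ell_z\sigma^t_z\big],\qquad t=0,1.$$
Here $\ell_z\in[0,1]$ and $r_z,\sigma_z^0,\sigma_z^1\in\Delta_m$, and $\sigma^0_z,\sigma^1_z$ have disjoint supports. Fix a cell $z^*$ with $\pi_{z^*}\ell_{z^*}>0$, and abbreviate $\sigma^t=\sigma^t_{z^*}$. Fix a class $j^*$ with $\rho:=\sigma^1_{j^*}>0$. Then $\sigma^0_{j^*}=0$.

A *switch* has two new points $x_z,x'_z$ for each cell $z=(a,y)$, both of group $a$. It consists of:

- a client with base rates $\pi$ and feature law $(1-\ell_z)B_a(r_z)+\ell_z\delta_{x_z}$ in cell $z$;
- the same client with $x'_z$ in place of $x_z$;
- $\mathsf{Test}\big(\frac12(\delta_{x_z}+\delta_{x'_z}),\frac12(\sigma^0_z+\sigma^1_z)\big)$ for every $z$.

The *value* of the switch is $s=h(x_{z^*})_{j^*}/\rho$. The switch is *in state* $t\in\{0,1\}$ if $h(x_z)=\sigma_z^t$ and $h(x'_z)=\sigma_z^{1-t}$ for all $z$.

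**Lemma B.4.** *Let $h$ be $\epsilon$-fair at all clients of a switch. Let $W,W'$ be the confusion tensors of its first two clients. Then $W+W'=U^0+U^1+O(\omega)$, and $s$ is within $O(\omega)$ of $\{0,1\}$.*

*Proof.* With minima taken entrywise,
$$W_z=\min(U^0_z,U^1_z)+\pi_z\ell_zh(x_z)+O(\alpha),\tag{5}$$
and likewise for $W'$. The first claim follows from (4). Both tensors are at least $\min(U^0,U^1)-O(\omega)$ entrywise. So each entry of $W$ lies between the corresponding entries of $U^0$ and $U^1$, up to $O(\omega)$.

Let $r$ be the distance from the array $O$ to $\Phi_\pi$. Fairness of the two clients gives
$$|W-O|^2\ge r^2-O(\omega),\qquad|U^0+U^1-W-O|^2\ge r^2-O(\omega).$$
Let $\bar U=(U^0+U^1)/2$. Add these inequalities, apply the parallelogram law, and use $r^2=|\bar U-O|^2+|U^0-\bar U|^2$. This yields
$$\langle W-U^0,\,U^1-W\rangle=|U^0-\bar U|^2-|W-\bar U|^2\le O(\omega).$$
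Each term of this inner product is at least $-O(\omega)$. Hence each is $O(\omega)$ in absolute value. By (5), the term at $(z^*,j^*)$ equals $(\pi_{z^*}\ell_{z^*}\rho)^2s(1-s)+O(\omega)$. So $|s(1-s)|=O(\omega)$. ∎

Call $h$ *compliant* if $\alpha=0$, every switch is in state 0 or 1, and $h(\nu)=v$ for every test. A compliant classifier is exactly fair at every client. Indeed, anchors are fair by (A1), test clients have rate tensors $c^i$, and the first two clients of a switch have tensors $U^0$ and $U^1$ in some order.

Give all clients equal weight. Let $R_0$ be the risk computed from these prescribed tensors. It is defined whether or not a compliant classifier exists.

**Lemma B.5.** *There is $c_0>0$ with the following property. Suppose tests and switches account for $G\le c_0N$ clients, and all other clients are anchors. If $h$ is $\epsilon$-fair at those $G$ clients and $\mathcal R(h)\le R_0+\epsilon$, then $\omega\le4\epsilon$.*

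*Proof.* By (4) and Lemma B.4, the summed error of the $G$ clients is within $C_1G\omega$ of its prescribed value, for a constant $C_1$. Take $c_0=1/(4C_1+4)$. Then
$$N\epsilon\ge(N-G)\alpha-C_1G(\epsilon+\alpha)\ge\tfrac34N\alpha-\tfrac14N(\epsilon+\alpha).$$
So $\alpha\le5\epsilon/2$. ∎

### B.5 Proof of Theorem 3

Let $L=\lfloor c\min\{N,1/\beta\}\rfloor$ for a small constant $c$. If $L=0$, the basic bound of Appendix B.3 suffices. Otherwise let $\gamma=C\epsilon$ for a large constant $C$, and let $n=d-5|\mathcal Z|-1$.

**The instance.** Take switches $0,\dots,L$. Write $x_i,x'_i$ for the points of switch $i$ associated with $z^*$. Add a copy of $\mathbb R^n$, belonging to the group of $z^*$. For hidden parameters $i^*\in[L]$ and $\theta$, let $\nu_{i^*}=\mu_\theta$ and $\nu_i=\mu$ for $i\ne i^*$, all on that copy.

Put $\bar v=(\sigma^0+3\sigma^1)/4$. Add the three tests
$$\mathsf{Test}(\delta_{x_0},\sigma^0),\qquad\mathsf{Test}(\delta_{x_L},\sigma^1),\qquad\mathsf{Test}(\mu,\bar v).$$
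For each $i\in[L]$, add the *link*
$$\mathsf{Test}\Big(\frac{4\nu_i+\gamma\delta_{x'_{i-1}}+\gamma\delta_{x_i}}{4+2\gamma},\ \frac{4\bar v+\gamma(\sigma^0+\sigma^1)}{4+2\gamma}\Big).$$
Repeat each client $\lfloor\beta N\rfloor+1$ times. This uses $O(L(\beta N+1))\le c_0N$ clients. Make the remaining clients anchors, and impose no global constraint.

**Feasibility.** Let $h^*$ label the anchors correctly. Let it put switch $i$ in state 0 for $i<i^*$, and in state 1 for $i\ge i^*$. On $\mathbb R^n$, let it equal $\sigma^0$ on $H_\theta$ and $\sigma^1$ elsewhere. Then
$$h^*(\mu)=\bar v,\qquad h^*(\mu_\theta)=\bar v+\gamma(\sigma^0-\sigma^1)/4.$$
The sum $h^*(x'_{i-1})+h^*(x_i)$ equals $\sigma^0+\sigma^1$ for $i\ne i^*$, and $2\sigma^1$ for $i=i^*$. So every test holds exactly, and $h^*$ is compliant.

To realize $h^*$ by linear rules, embed the features in disjoint blocks of coordinates:

- Each anchor point gets one coordinate.
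- For each $z$, the points $x_z$ of switches $i=0,\dots,L$ are placed at $(1,i)$ in one block. The points $x'_z$ are placed likewise in another.
- A point $x\in\mathbb R^n$ is placed at $(1,x)$ in a last block.

The total dimension is $d$. Within each block, a linear classifier can assign any two labels to the two sides of the relevant threshold. Drawing those labels from $\sigma_z^0$ and $\sigma_z^1$ expresses $h^*$, up to a null set, as a finite mixture of linear classifiers. Hence $\mathrm{OPT}\le R_0$.

**Every solution reveals the tilt.** Let $h$ be a successful output. At least one copy of each repeated client is $\epsilon$-fair. Since $h$ is unified, all copies are. Lemma B.5 gives $\omega\le4\epsilon$.

By Lemma B.4, each switch value $s_i$ is within $O(\epsilon)$ of a bit. By (4), that bit is 0 for $i=0$ and 1 for $i=L$.

Let $f$ be the restriction of $h(\cdot)_{j^*}$ to $\mathbb R^n$. The tests give $\mathbb E_\mu f=\bar v_{j^*}+O(\epsilon)$ and $h(x'_{i-1})_{j^*}=\rho(1-s_{i-1})+O(\epsilon)$. Substituting these into (4) for link $i$ gives
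$$4\big(\mathbb E_{\nu_i}f-\mathbb E_\mu f\big)+\gamma\rho\,(s_i-s_{i-1})=O(\epsilon),\tag{6}$$
with a constant independent of $C$.

For $i\ne i^*$, the first term vanishes, so $|s_i-s_{i-1}|=O(1/C)$. For large $C$ and small $\epsilon$, the two bits therefore agree. The bit must then change from 0 to 1 at $i^*$. At that link, (6) yields
$$|\mathbb E_\mu fg_\theta|\ge\rho/4-O(\epsilon)-O(1/C)\ge\rho/8.$$

Only the link clients depend on $(i^*,\theta)$, and their base rates do not. A sample from a client of link $i$ can be simulated with at most one sample from $\nu_i$. Lemma B.2, with every $f_i=f$, shows that the budget is $\Omega(Ln/\gamma^2)$. ∎

The bound persists if $\Phi$ is also imposed globally. Include one copy of the tests and switches for every renaming of the groups, on new coordinates and with the same $(i^*,\theta)$. This changes $L$ and $n$ by constant factors. The global tensor of $h^*$ is then invariant under renaming, so it is fair by (A1).

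### B.6 Proof of Theorem 1

Part 2 follows from Theorem 3 with $\beta=0$ and the baseline bound. The upper bound in part 1 is Proposition 2. The basic bound gives $\Omega(d/\epsilon^2)$. It remains to prove $\Omega(N/\epsilon^2)$ for $N$ larger than a constant.

Take new points $x,x'$ of a group $a$, each on its own coordinate. Let $\nu$ be uniform on $\{x,x',b_{a,1},b_{a,2}\}$. Use $L=\Theta(N)$ copies of $\mathsf{Test}(\nu,(e_1+e_2)/2)$, with $L\ge2$, and pad with anchors as in Lemma B.5.

In instance $(i,j)\in[L]\times[2]$, copy $i$ uses $\nu+\gamma(\delta_x-\delta_{b_{a,j}})$ in place of $\nu$, where $\gamma=C\epsilon\le1/8$. The linear classifier with correct anchors, $h(x)=e_j$ and $h(x')=e_{3-j}$ is compliant.

For any $\epsilon$-solution, subtract (4) for an unperturbed copy from (4) for copy $i$. Lemma B.5 then gives $|h(x)-e_j|=O(1/C+\epsilon)$. In particular, $h(x)_j>1/2$.

Now run the learner with no perturbation. Choose $j$ for which $h(x)_j>1/2$ has probability at most $1/2$. Choose a copy $i$ that supplies at most $M/L$ samples in expectation. By the chain rule, the KL divergence from this run to the run on instance $(i,j)$ is $O(\gamma^2M/L)$. The two runs differ by at least $1/6$ in total variation. Pinsker's inequality gives $M=\Omega(N/\epsilon^2)$. ∎

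### B.7 Proof of Theorem 4

Positive 1-in-3 SAT asks for a Boolean assignment making exactly one variable true in each given triple. It is NP-complete [20].

Create a switch for each variable. For each triple, add $\mathsf{Test}(\nu,(2\sigma^0+\sigma^1)/3)$, where $\nu$ is uniform on the points $x_{z^*}$ of its three switches. Pad with anchors as in Lemma B.5.

A satisfying assignment gives a compliant classifier, which has risk $R_0$. Conversely, suppose $h$ is $\epsilon_1$-fair at every client and has risk at most $R_0+\epsilon_1$. By Lemmas B.4 and B.5, all switch values are within $O(\epsilon_1)$ of bits. By (4), the values in each triple sum to $1+O(\epsilon_1)$. For a small constant $\epsilon_1$, rounding them gives a satisfying assignment.

The construction uses finitely many real constants, all determined by $\Phi$. Round the conditional feature laws and $R_0$ to rationals, keeping the base rates. Choose the accuracy so that $R_0$, and every classifier's tensors and risk, move by at most $\epsilon'/2$. The theorem follows with $\epsilon_0=\epsilon_1/2$. ∎

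### B.8 Proofs of Proposition 5 and Theorem 6

**Proposition 5.** Apply Lemma B.1 with failure probability $e^{-J}$, and apply (H) to $h^*$ at every client. For the output $h$, let $\eta_k=|\widehat{\mathbf C}^k(h)-\mathbf C^k(h)|$ and $S=\{k:\eta_k>\epsilon\}$.

For $k\in S$, we have $C_0\log(2N)\le J/2\le n_k\eta_k^2/2$. Absorbing these terms in Lemma B.1 gives $\sum_{k\in S}n_k\eta_k^2\le D$. Hence $\sum_{k\in S}p_k\eta_k^2\le\beta\epsilon^2$, and so
$$\sum_{k\in S}p_k\le\beta,\qquad\sum_kp_k\eta_k\le\epsilon+\beta\epsilon.\tag{7}$$
Clients outside $S$ are $2\epsilon$-fair. The global guarantees follow from the second inequality and (E). ∎

**Theorem 6.** The classifier $h^*$ is feasible for every call to Batch. Condition on the events above for the first $\lfloor\log_2N\rfloor+2$ calls, and on the $\epsilon$-accuracy of their validation tensors. Each round uses fresh samples, so these events fail with total probability at most $\delta$ for large $b$.

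A client with $\eta_k\le\epsilon$ adopts the current model. A client that adopts it has $\eta_k\le3\epsilon$, and so is $4\epsilon$-fair. By (7), the clients active after the first call have weight at most $\epsilon$. Each later call leaves at most half of its clients active. So the algorithm ends within the stated number of calls.

Let $h$ be the first model. Two probability tensors are at distance at most $\sqrt2$. So the final global tensor is within $(3+\sqrt2)\epsilon$ of the training tensor $\widehat{\mathbf C}^0(h)$. With (E), this gives global fairness and the risk bound.

The active sets shrink geometrically, so the total number of samples is
$$O\big(Nn_0+D/\epsilon^3+D\log(2N)/\epsilon^2\big).$$
For the last assertion of the theorem, use the baseline bound when $N\le1/\epsilon$. ∎

### B.9 Proof of Theorem 7

We use uniform base rates and no global constraint. Identify a classifier with its probability of a positive prediction. Let $t_a,f_a$ be a client's true and false positive rates in group $a$, and put
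$$Q=t_1f_2-t_2f_1,\qquad G=t_1+t_2-f_1-f_2.$$
Predictive parity means $Q=0$, and $\epsilon$-fairness implies $|Q|\le16\epsilon$. The client's error rate is $1/2-G/4$. Let $\gamma=20000\epsilon$, and take $\epsilon$ small enough that $\gamma\le1/48$.

**The term in $d$.** Let $L=\min\{N,\lfloor1/\gamma\rfloor\}$ and $n=d-8$. Divide the clients as evenly as possible into $L$ types, each of weight at least $1/(2L)$. Type $i$ has its own copy of $\mathbb R^n$, its own point $b_i$, and a common point $b'$. Its conditional feature masses are:

| Cell | $\mathbb R^n$ | $b_i$ | $b'$ |
|---|---|---|---|
| group 1, positive | $1$ | $0$ | $0$ |
| group 2, positive | $1/2$ | $1/2$ | $0$ |
| group 1, negative | $1/3$ | $7/12$ | $1/12$ |
| group 2, negative | $1/6+\gamma$ | $3/4-\gamma$ | $1/12$ |

Mass on $\mathbb R^n$ is spread according to $\mu$, with one exception. For a hidden type $i^*$, the measure in the last row is $(1/6+\gamma-\gamma g_\theta)\mu$. After normalization, this is $\mu_\theta$ with tilt $-\gamma/(1/6+\gamma)$.

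For a client of type $i$ using $h$, let $v_1=\mathbb E_\mu h$, $v_2=h(b_i)$, $v_3=h(b')$ and $s=v_1-v_2$. Let $\kappa=\mathbb E_\mu hg_\theta$ if $i=i^*$, and $\kappa=0$ otherwise. Substitution gives
$$Q=\frac{s(7v_2+v_3)}{24}+\gamma v_1(s-\kappa),\qquad G=\frac{v_2-v_3}6+(1-\gamma)s+\gamma\kappa.\tag{8}$$

On types $i\ne i^*$, let $h^*$ be positive everywhere except at $b'$. This gives $Q=0$ and $G=1/6$. On type $i^*$, let it be positive only on $H_\theta$. Then $s=\kappa=1/4$, so $Q=0$ and $G=1/4$.

The classifier $h^*$ is linear under the following embedding in three disjoint blocks.

- Place a point $x$ of type $i$ at $\big(\frac{(1,x)}{1+|x|},1,i,i^2\big)$, with score $\frac{\langle\theta,x\rangle-t_0}{1+|x|}+2(i-i^*)^2$.
- Place $b_i$ at $(1,i,i^2)$, with score $(i-i^*)^2-1/2$.
- Give $b'$ one coordinate, with score $-1$.

Now consider an $\epsilon$-solution. If a client had $s\ge1/24$ and $\kappa\le1/48$, then $v_1\ge1/24$, and (8) would give $Q\ge\gamma/1152>16\epsilon$. Hence at every client,
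$$s\ge1/24\ \Longrightarrow\ \kappa>1/48.\tag{9}$$

A client of type $i\ne i^*$ therefore has $s<1/24$. If $s\le0$ or $v_2\le1/2$, then $G\le1/6$. Otherwise (8) gives $7s/48\le16\epsilon$. In all cases $G\le1/6+110\epsilon$.

Suppose every client of type $i^*$ also had $s<1/24$. Each would have $G\le5/24+\gamma\le1/4-1/48$. The risk would then exceed that of $h^*$ by at least
$$\frac14\Big(\frac1{96L}-110\epsilon\Big)>\epsilon,$$
a contradiction.

For each type $i$, choose a client of that type with the largest $s$. Let $f_i$ be the restriction of its classifier to $\mathbb R^n$. This choice does not use $(i^*,\theta)$. By (9), $\mathbb E_\mu f_{i^*}g_\theta>1/48$. Lemma B.2 gives the bound $\Omega(Ld/\epsilon^2)$.

**The term in $N$.** Take two points $x_+,x_-$ on separate coordinates. At every client and in both groups, let $x_+$ have probability $3/4$ given a positive label and $1/4$ given a negative label.

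Every classifier is fair here, and client $k$ has $G=s_k:=h_k(x_+)-h_k(x_-)$. The optimum has $G=1$. So an $\epsilon$-solution has $s_k\ge1/2$ for at least a $1-8\epsilon$ fraction of the clients. Writing $\mathbb P_0$ for the law of the learner's run,
$$\frac1N\sum_k\mathbb P_0(s_k\ge1/2)\ge\tfrac23(1-8\epsilon)\ge0.6.$$

Let $\mathbb P_k$ be the law of the run when, at client $k$ alone, the probability of $x_+$ among negatives of group 2 is raised to $1/4+\gamma$. Constant classifiers remain feasible. If $s_k\ge1/2$, then $Q=\gamma t_1s_k\ge3\gamma/16>16\epsilon$. Thus $\mathbb P_k(s_k\ge1/2)\le1/3$.

For a learner with budget $M$, the chain rule gives $\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)=O(\gamma^2M)$. Pinsker's and Jensen's inequalities give $0.6-1/3\le O(\gamma\sqrt{M/N})$. Hence $M=\Omega(N/\epsilon^2)$. ∎

## C Limitations

This paper is theoretical and reports no experiments. The algorithms are optimal in their use of samples, but they call a constrained ERM routine whose computation, communication and privacy costs we do not bound. Constants depend on the numbers of classes and groups, and the lower-bound constants also depend on the criterion. The lower bounds are worst-case over heterogeneous clients, so additional similarity assumptions may allow better rates. Finally, the instances in Theorem 7 do not reveal the sensitive attribute at prediction time. We leave open whether revealing it improves the personalized rate for predictive parity.
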